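# ONE FUNCTION FOR THE BIAS AND VARIANCE OF THE FOURIER INTEGRAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Davis's (1975) bounds for the bias of the Fourier integral estimate are obtained by elementary calculus applied to one function of the scaling parameter. They hold at continuity points of the density when the characteristic function decreases exponentially, or algebraically of degree $p\ge1$. The same function gives the variance, and her comparison with square integrable $L^1$ kernels follows at points where the density is positive. Her assertion that the bias also tends to zero for $0<p<1$ is shown to be false, even at continuity points.

*AMS subject classification.* Primary 62G05.
*Key words and phrases.* Density estimation, Fourier integral estimate, sinc kernel, Fejér means.

**1. Introduction.** The main results of Davis (1975) are her Theorems 4.1 and 4.2, on the bias of the Fourier integral estimate (F.I.E.), and the resulting comparison with $L^1$ kernel estimates. Her proof expresses the bias by Fourier inversion and evaluates two tail integrals. It takes asymptotic unbiasedness and the variance from Konakov (1973) and Parzen (1962), and the bias for $L^1$ kernels from Shapiro (1969). The later pointwise bounds of Hjort and Ushakov (1999, Lemma 5) and Ho and Walker (2021, Theorem 1) require an integrable characteristic function, and so omit the degree $p=1$.

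The proof below uses one function $G(\lambda)$. Up to scaling, $G$ is the second moment of a term of the estimate. Its derivative is the mean of the estimate, and its second derivative is dominated by the characteristic function. Taylor's formula then gives unbiasedness and the variance, and l'Hôpital's rule gives both rates. The usual bound for the bias is itself short once inversion is granted. The gain here is that inversion, the tail integrals and the quoted results are all replaced by one short argument, which also covers $p=1$.

One clause of Davis's Theorem 4.2, unbiasedness for every $p>0$, cannot be proved as printed. It is established here for $p\ge1$ at continuity points, and Examples (iii) and (iv) show that neither restriction can simply be dropped.

**2. Kernel estimates.** Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\Phi$. A kernel $K$ and a scaling parameter $\lambda$ give the estimate
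$$\frac{\lambda}{n}\sum_{i=1}^n K(\lambda(x-X_i)).$$
For $K(u)=\sin u/(\pi u)$ this is the F.I.E., written $f^\lambda(x)$. For $K\in L^1$ with $\int K=1$, the parameter is called $\nu$ and the estimate $g^\nu(x)$. The bias $b$ is $f(x)$ minus the expected value.

Throughout, $x$ is a continuity point of $f$. When $\Phi$ is integrable, $f$ is taken to be the continuous version of the density, as in Davis's formula (4.1), so that no point is excluded.

The following lemma goes back to Bochner; compare Parzen (1962, Theorem 1A).

LEMMA 2.1. *Let $H\in L^1$, and let $q$ be measurable and continuous at $0$. Suppose either that $q$ is bounded, or that $q\in L^1$ and $uH(u)\to0$ as $|u|\to\infty$. Then*
$$\lim_{\lambda\to\infty}\int H(u)\,q(u/\lambda)\,du=q(0)\int H .$$

PROOF. For bounded $q$ this is dominated convergence. Otherwise apply that case to the restriction of $q$ to an interval $[-\delta,\delta]$ on which it is bounded. The remainder is at most
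$$\int_{|y|>\delta}\lambda|H(\lambda y)q(y)|\,dy\le\delta^{-1}\sup_{|u|>\lambda\delta}|uH(u)|\int|q|\to0 .\qquad\square$$

**3. Variance and bias for $L^1$ kernels.** This section is needed only for the comparison. Let $K\in L^1\cap L^2$, and suppose that $f$ is bounded or that $uK(u)\to0$ as $|u|\to\infty$. Lemma 2.1, with $q(y)=f(x-y)$ and with $H=K$ and $H=K^2$ in turn, gives
$$\frac n\nu\operatorname{Var}g^\nu(x)=\int K(u)^2f(x-u/\nu)\,du-\frac{(Eg^\nu(x))^2}{\nu}\to f(x)\|K\|_2^2 .\tag{3.1}$$

For the bias, suppose that $f$ is bounded and $f^{(m)}(x)$ exists. By Taylor's formula,
$$f(x-y)=\sum_{j<m}\frac{f^{(j)}(x)}{j!}(-y)^j+y^mq(y),$$
where $q$ is bounded, continuous at $0$, and $q(0)=(-1)^mf^{(m)}(x)/m!$. If the moments of $K$ of orders $1,\dots,m-1$ vanish, then $\nu^mb(g^\nu(x))=-\int u^mK(u)q(u/\nu)\,du$. Lemma 2.1 now gives Shapiro's saturation theorem.

THEOREM 3.1. *Let $m\ge1$, let $K$ and $u^mK$ be integrable, and suppose $\int K=1$ and $\int u^jK=0$ for $0<j<m$. Put $\mu_m=\int u^mK$. If $f$ is bounded and $f^{(m)}(x)$ exists, then*
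$$\lim_{\nu\to\infty}\nu^mb(g^\nu(x))=(-1)^{m+1}\mu_mf^{(m)}(x)/m!\,.$$

**4. The Fourier integral estimate.** Write $b(\lambda)=b(f^\lambda(x))$ and $Y=x-X_1$, and define
$$G(\lambda)=E\,\frac{1-\cos\lambda Y}{\pi Y^2}.$$
The first two derivatives of the integrand are bounded by $\lambda/\pi$ and $1/\pi$, so one may differentiate under the expectation:
$$G'(\lambda)=E\,\frac{\sin\lambda Y}{\pi Y}=f(x)-b(\lambda),\qquad |G''(\lambda)|=\frac{|E\cos\lambda Y|}{\pi}\le\frac{|\Phi(\lambda)|}{\pi}.\tag{4.1}$$
Lemma 2.1 with the probability density $H(u)=(1-\cos u)/(\pi u^2)$ gives
$$G(\lambda)/\lambda=\int H(u)f(x-u/\lambda)\,du\to f(x).\tag{4.2}$$

For $0<h\le\lambda$, Taylor's formula says that $G(\lambda+h)-G(\lambda)=hG'(\lambda)+\frac12h^2G''(\xi)$ for some $\xi>\lambda$. By (4.2) the left side is $hf(x)+o(\lambda)$. Hence
$$|b(\lambda)|\le\frac{o(\lambda)}{h}+\frac{h}{2\pi}\sup_{t\ge\lambda}|\Phi(t)| .\tag{4.3}$$
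Suppose that $|\Phi(t)|\le C/t$ for $t>0$. The choice $h=\varepsilon\lambda$ gives $\limsup|b(\lambda)|\le\varepsilon C/(2\pi)$ for every $\varepsilon\in(0,1)$, so $b(\lambda)\to0$.

Now let $w$ be a function that tends to zero and has $w'<0$ for large $\lambda$. Cauchy's mean value theorem, applied to $b$ and $w$ on $[\lambda,\lambda_1]$ with $\lambda_1\to\infty$, gives l'Hôpital's rule in the form
$$\limsup_{\lambda\to\infty}\frac{|b(\lambda)|}{w(\lambda)}\le\limsup_{t\to\infty}\frac{|\Phi(t)|}{\pi|w'(t)|}.\tag{4.4}$$
For $w=\lambda^{1-r}e^{-\rho\lambda^r}$ one has $-w'\sim\rho re^{-\rho\lambda^r}$. For $w=\lambda^{1-p}$ one has $-w'=(p-1)\lambda^{-p}$. The hypotheses of both theorems below imply $|\Phi(t)|\le C/t$, so both are proved.

THEOREM 4.1. (*Exponential decrease*.) *Suppose $|\Phi(t)|\le Ae^{-\rho|t|^r}$ with $A,\rho,r>0$. Then at every $x$,*
$$\limsup_{\lambda\to\infty}\lambda^{r-1}e^{\rho\lambda^r}|b(f^\lambda(x))|\le\frac{A}{\pi\rho r}.$$
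*In particular, $\lambda^{-1}e^{\rho\lambda^r}|b(f^\lambda(x))|\to0$.*

THEOREM 4.2. (*Algebraic decrease*.) *Suppose $\limsup_{t\to\infty}t^p|\Phi(t)|\le L<\infty$. If $p\ge1$, then $b(f^\lambda(x))\to0$ at every continuity point of $f$. If $p>1$, then at every $x$,*
$$\limsup_{\lambda\to\infty}\lambda^{p-1}|b(f^\lambda(x))|\le\frac{L}{\pi(p-1)}.$$

Davis's statements follow on putting $\lambda=\lambda(n)$; her constant $K^{1/2}$ is $L$. Condition (ii) in her definition of exponential decrease and the restriction $r\le2$ are not needed.

Since $2\sin^2\theta=1-\cos2\theta$, the variance is
$$n\operatorname{Var}f^\lambda(x)=\frac{G(2\lambda)}{2\pi}-G'(\lambda)^2 .$$
The choice $h=\varepsilon\lambda^{1/2}$ in (4.3), with only the bound $|\Phi|\le1$, shows that $G'(\lambda)=o(\lambda^{1/2})$. Thus (4.2) gives:

THEOREM 4.3. *For any density $f$ and any continuity point $x$,*
$$\lim_{\lambda\to\infty}\frac n\lambda\operatorname{Var}f^\lambda(x)=\frac{f(x)}{\pi}.$$

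The convention of Section 2 can be justified without the inversion theorem. If $\Phi$ is integrable, (4.1) and $G'(0)=0$ show that $G'(\lambda)$ converges uniformly in $x$ to a continuous function bounded by $\pi^{-1}\int_0^\infty|\Phi|$. Its average $G(\lambda)/\lambda$ has the same limit. That average is an approximate identity applied to $f$, so it also tends to $f$ in $L^1$. The continuous version therefore exists and is bounded.

The ingredients of this section are classical. Relation (4.2) is Fejér's theorem. The step (4.3) is the Tauberian argument for derivatives associated with Hardy, Littlewood and Landau (see Pollard (1967) for extensions), and its consequence for $\Phi(t)=O(1/t)$ is the integral form of Hardy's (1910) theorem. Hjort and Ushakov (1999, Lemma 5) write the second moment as an average of partial Fourier integrals. Glad, Hjort and Ushakov (2007, Sections 4 and 6) differentiate the integrated error in $\lambda$ and apply l'Hôpital's rule to the integrated squared bias. The contribution here is to derive all the pointwise results from the single function $G$.

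**5. Comparing the mean square errors.** Following Davis, take $\lambda(n)=(\log n/(2\rho))^{1/r}$ under the hypothesis of Theorem 4.1, and $\lambda(n)=n^{1/(2p)}$ when $t^p|\Phi(t)|\to L\in(0,\infty)$ with $p>0$. Put $\gamma=0$ in the first case and $\gamma=1/p$ in the second. Theorems 4.1–4.3 give
$$\operatorname{MSE}f^{\lambda(n)}(x)=\begin{cases}O(n^{-1}(\log n)^{2/r})&\text{in the exponential case,}\\ O(n^{\gamma-1})&\text{in the algebraic case with }p>1.\end{cases}\tag{5.1}$$

Let $\nu(n)=cn^a$ with $a,c>0$. If $f(x)>0$, then by (3.1) the variance of $g^{\nu(n)}(x)$ has exact order $n^{a-1}$. By Theorem 4.3, the ratio of the two variances is then asymptotic to $\lambda(n)/(\pi\|K\|_2^2\,\nu(n))$. If $\mu_mf^{(m)}(x)\ne0$, then by Theorem 3.1 the squared bias of $g^{\nu(n)}(x)$ has exact order $n^{-2ma}$. Comparing exponents with (5.1) proves the following.

THEOREM 5.1. *Let $\Phi$, $\lambda(n)$, $\nu(n)$ and $\gamma$ be as above, let $x$ be a continuity point of $f$, and let $K\in L^1\cap L^2$ with $\int K=1$. If $\gamma\ge1$, suppose also that $f$ is bounded or that $uK(u)\to0$ as $|u|\to\infty$.*

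(i) *If $f(x)>0$, then $\operatorname{Var}f^{\lambda(n)}(x)/\operatorname{Var}g^{\nu(n)}(x)$ tends to $0$, $(\pi c\|K\|_2^2)^{-1}$ or $\infty$ according as $a>\gamma/2$, $a=\gamma/2$ or $a<\gamma/2$.*

(ii) *If $f(x)>0$, $\gamma<1$ and $a>\gamma$, then $\operatorname{MSE}f^{\lambda(n)}(x)=o(\operatorname{Var}g^{\nu(n)}(x))$.*

(iii) *If the hypotheses of Theorem 3.1 hold, $\mu_mf^{(m)}(x)\ne0$ and $a<(1-\gamma)/(2m)$, then $\operatorname{MSE}f^{\lambda(n)}(x)=o(b(g^{\nu(n)}(x))^2)$. In the algebraic case with $a=(1-\gamma)/(2m)$, the same holds with $O$ in place of $o$.*

Either of the $o$-estimates makes the ratio of the mean square errors tend to zero, and the one in (iii) does the same for the ratio of the biases. With $m=2$, part (iii) gives Davis's ranges $a<\frac14$ and $a<\frac14(1-1/p)$. With $a=\frac15$, the theorem gives her threshold $p=\frac52$ for the variances, and her conclusion that the F.I.E. is better under exponential decrease or when $p>5$.

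The nonvanishing conditions are implicit in her argument, which divides by these leading terms. Her printed limit at $p=\frac52$ has $c^2$ where $c$ is correct. Part (ii) shows that her conclusion about mean square error needs no saturation theorem and no moment condition on $K$.

EXAMPLES.

(i) For the Cauchy density, $\Phi(t)=e^{-|t|}$. At $x=0$ one finds $G''(\lambda)=e^{-\lambda}/\pi$ and $b(\lambda)=e^{-\lambda}/\pi$, so the constant in Theorem 4.1 is attained.

(ii) The chi-square density with $k$ degrees of freedom has $p=k/2$. For $k>10$, $a=\frac15$ and $x>0$, the F.I.E. has mean square error of smaller order than that of any estimate with $K\in L^1\cap L^2$.

(iii) The density $e^{-x}$, $x>0$, has $p=1$, so its F.I.E. is asymptotically unbiased at every $x\ne0$. At the jump, $G''(\lambda)=\pi^{-1}(1+\lambda^2)^{-1}$. Hence $Ef^\lambda(0)=\pi^{-1}\arctan\lambda\to\frac12$, which is neither of the one-sided values.

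(iv) *For each $p\in(0,1)$ there is a density, continuous near $0$, such that $t^p|\Phi(t)|$ has a finite positive limit and $b(f^\lambda(0))$ is unbounded as $\lambda\to\infty$.* The construction adapts the usual uniform boundedness proof that Fourier series of continuous functions may diverge. For such examples in the periodic case see Zygmund (1959, Chapter VIII).

Write $\hat v(t)=\int e^{ity}v(y)\,dy$. Let $B$ consist of the real continuous functions $v$ on the line that vanish outside $[0,1]$ and satisfy $|t|^p\hat v(t)\to0$ as $|t|\to\infty$. It is a Banach space under the norm $\sup|v|+\sup|t|^p|\hat v(t)|$. The functional
$$T_\lambda v=\int\frac{\sin\lambda y}{\pi y}\,v(y)\,dy$$
has norm at most $\lambda/\pi$ on $B$.

For a positive integer $k$, define $\lambda$ by $\lambda^{1-p}=k\pi$. Let $v_k(y)=\sin\lambda y$ on $[0,\lambda^{-p}]$ and $v_k=0$ elsewhere. Then $v_k$ is continuous, and the trivial bound and one integration by parts give
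$$|\hat v_k(t)|\le\min(\lambda^{-p},\lambda^{1-p}/|t|)\le|t|^{-p}.$$
Thus $v_k\in B$ and $\|v_k\|\le2$, whereas
$$T_\lambda v_k=\frac1\pi\int_0^{k\pi}\frac{\sin^2u}{u}\,du\to\infty\qquad(k\to\infty).$$
By the uniform boundedness principle, $T_\lambda v$ is unbounded as $\lambda\to\infty$ for some $v\in B$.

Let $\phi$ be the standard normal density, and let $\psi$ be the gamma density of shape $p$ translated to start at $2$. Choose $M$ so that $v+M\phi\ge0$, and $C>0$ so that $f=C(v+M\phi+\psi)$ is a density. This $f$ is continuous on $(-\infty,2)$. Since $|\hat\psi(t)|=(1+t^2)^{-p/2}$, it satisfies $t^p|\Phi(t)|\to C$. Now $T_\lambda\phi$ converges by Theorem 4.1, and $|T_\lambda\psi|\le1/(2\pi)$. Hence $Ef^\lambda(0)=T_\lambda f$ is unbounded. Because $|b'|\le1/\pi$, the bias is also unbounded along the admissible sequence $\lambda(n)=n^{1/2}$.

(v) For $p<1$, unbiasedness is restored by Dini's condition $\int_{-1}^1|f(x-y)-f(x)|\,|y|^{-1}dy<\infty$. Under this condition $[f(x-y)-f(x)e^{-y^2/2}]/y$ is integrable, so its integral against $\sin\lambda y$ tends to zero by the Riemann–Lebesgue lemma. Theorem 4.1 for the normal density gives $T_\lambda(e^{-y^2/2})\to1$. Together these give $Ef^\lambda(x)\to f(x)$. This covers all gamma and chi-square densities at every $x\ne0$.
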